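# A SHARP VARIANCE CONDITION FOR A CENTRAL LIMIT THEOREM FROM A SINGLE DIGITAL SHIFT OF A BASE-2 DIGITAL SEQUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users of randomized quasi-Monte Carlo usually build a confidence interval from a small number $r$ of randomizations of $m$ points, but the general central limit theorems available for random shifts need $r\to\infty$. We study one random digital shift of the first $m$ points of a base-2 digital $(t,s)$-sequence, such as Sobol's, in fixed dimension. For every integrand of bounded Hardy-Krause variation, we prove that the error is asymptotically normal if its variance $\sigma_m^2$ satisfies $m^2\sigma_m^2/\ln\ln m\to\infty$. Student's interval is then asymptotically exact for every $r\ge2$. The iterated logarithm is sharp, even for the indicator of a square. For integrands with Hölder-continuous mixed derivatives, $m\sigma_m\to\infty$ suffices. With Sobol' points and a gradient of nonzero mean, this holds whenever the number of runs in the binary expansion of $m$ diverges, and hence along almost all sample sizes.

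## 1 INTRODUCTION

Many performance measures of stochastic models can be written as the integral $\mu$ of a function $h$ over $[0,1]^s$. A numerical approximation of $\mu$ should come with a statement of its accuracy. Monte Carlo supplies one through a *central limit theorem* (CLT), but it converges slowly. Quasi-Monte Carlo converges faster when $h$ has bounded Hardy-Krause variation, but its error bounds can seldom be evaluated.

*Randomized quasi-Monte Carlo* (RQMC) averages $r$ independent randomizations of $m$ low-discrepancy points and forms a *confidence interval* (CI) from the $r$ results. Accuracy favors a large $m$, so in practice $r$ is small. The usual justification for the CI is then that a *single* randomization has a nearly normal error.

Little is known to support this. Loh (2003) proves it for nested scrambling of $(0,m,s)$-nets and smooth integrands, and Basu and Mukherjee (2017) extend his result to geometric nets. For the much cheaper random shifts, L'Ecuyer et al. (2010) find non-normal limits for lattice rules. Nakayama and Tuffin (2021, 2024) therefore let $r$ grow with the budget $n$. Writing $(m,r)=(n^c,n^{1-c})$, they give ranges of $c<1$ that yield a CLT and an *asymptotically valid CI* (AVCI). The case of practical interest, $c=1$, lies outside their theory, although Student's interval with small $r$ performs well in experiments (L'Ecuyer et al. 2023). Later work obtains skewness bounds and quantile intervals for matrix randomizations (Pan and Owen 2025; Pan 2025), and conservative intervals with growing $r$ (Jain et al. 2026). Owen (2026) surveys the area.

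The closest result for shifts is due to Levin (2020). He proves a CLT for the local discrepancy of a digitally shifted base-2 net when the corner of the test box is also random. In dimension one, there are CLTs for the van der Corput sequence with a random sample size (Drmota et al. 2005) and for shifted irrational rotations along suitable sample sizes (Huveneers 2009; Conze and Le Borgne 2022). Hosten et al. (2021) prove a CLT for digit sums that is governed, like our Corollary 1, by a number of digit blocks. None of these treats a general fixed integrand in dimension $s\ge2$.

We prove a CLT for one digital shift of any base-2 digital $(t,s)$-sequence. It covers every integrand of bounded Hardy-Krause variation whose root-mean-square error (RMSE) is of larger order than $\sqrt{\ln\ln m}/m$, and we show that this threshold is sharp. For smooth integrands the threshold drops to $1/m$. Under a mild nondegeneracy condition, Sobol' points meet it for all but a very sparse set of sample sizes. The powers of two are among the possible exceptions.

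Section 2 sets up the framework. Sections 3 and 4 give the CLTs and the AVCIs. Section 5 checks the variance condition for specific integrands and shows that it is sharp, and Section 6 concludes. The appendices contain all proofs.

## 2 NOTATION AND FRAMEWORK

Let $h$ be square integrable and $\mu=\mathbb E[h(U)]$, with $U$ uniform on $[0,1]^s$. We identify a coordinate $u_j$ with its binary digits $u_{j,1},u_{j,2},\ldots$, and $\oplus$ denotes digitwise addition modulo 2. The letter $C$ denotes constants that depend only on $s$, $t$, and any subscripts.

### 2.1 Digital Sequences

Let $G_1,\ldots,G_s$ be infinite matrices over $\mathbb F_2$. For an integer $i=\sum_{l\ge1}i_l2^{l-1}\ge0$, coordinate $j$ of the point $\xi_i$ has digits $G_j(i_1,i_2,\ldots)^{\top}$.

A *frequency* is a tuple $k=(k_1,\ldots,k_s)$ of finite sets of positive integers. Frequencies form a group under coordinatewise symmetric difference, written $+$. The Walsh functions
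$$w_k(u)=\prod_{j}\prod_{l\in k_j}(-1)^{u_{j,l}}$$
form an orthonormal basis and satisfy $w_kw_{k'}=w_{k+k'}$. Let $\hat h(k)=\mathbb E[h(U)w_k(U)]$.

For $1\le j\le s$, put $\ell_j(k)=\max k_j$, with $\max\emptyset=0$. Add up row $l$ of $G_j$ over all $j$ and all $l\in k_j$, and let $\nu(k)$ be the position of the first nonzero entry of the sum. The linear-independence condition that defines a *digital $(t,s)$-sequence* (Dick and Pillichshammer 2010, Chapter 4) says that
$$\nu(k)\le \ell_1(k)+\cdots+\ell_s(k)+t\qquad\text{for all }k\ne0. \tag{1}$$
Sobol' sequences satisfy (1), and their matrices are upper triangular with unit diagonal.

For $x\in\mathbb Z^{s+1}$, let $[x]=\sum_jx_j$ and $\|x\|=\sum_j|x_j|$. For $k\neq0$, put $\ell_0(k)=t-\nu(k)$. We call $\ell(k)=(\ell_0(k),\ldots,\ell_s(k))$ the *level* of $k$ and $e(k)=[\ell(k)]$ its *excess*. Condition (1) then reads $e(k)\ge0$.

### 2.2 Randomized Quasi-Monte Carlo

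With $U_1,\ldots,U_r$ independent copies of $U$, the RQMC estimator is
$$\widehat\mu_{m,r}=\frac1r\sum_{j=1}^rX_j,\qquad X_j=\frac1m\sum_{i=0}^{m-1}h(\xi_i\oplus U_j). \tag{2}$$
Let $\sigma_m^2=\mathrm{Var}[X_1]$, and for $r\ge2$ let $\widehat\sigma^2_{m,r}$ be the sample variance of the $X_j$. The unnormalized error of one shift,
$$S_m=\sum_{i=0}^{m-1}h(\xi_i\oplus U)-m\mu,$$
has variance $m^2\sigma_m^2$.

### 2.3 Assumptions and Preliminary Results

**Assumption 1** The sequence $(\xi_i)$ is a digital $(t,s)$-sequence in base 2, with $s$ and $t$ fixed. The allocation $(m_n,r_n)$ satisfies $m_nr_n\le n$ and $m_n\to\infty$.

Nothing else is required of $r_n\ge1$, which may be constant. We consider three conditions on $h$, from strongest to weakest.

**Assumption 2.A** For every $J\subseteq\{1,\ldots,s\}$, the derivative $\partial_Jh$, taken once in each variable of $J$, exists and is Hölder continuous on $[0,1]^s$ with exponent $\kappa>0$.

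**Assumption 2.B** The Hardy-Krause variation $V_{\rm HK}(h)$ is finite.

**Assumption 2.C** $V(h)\equiv\sup_{k\ne0}2^{\ell_1(k)+\cdots+\ell_s(k)}|\hat h(k)|<\infty$.

**Proposition 1** Assumption 2.A implies 2.B, which implies 2.C with $V(h)\le V_{\rm HK}(h)$.

Some results need a nondegeneracy condition. Let $h_j(x)$ be the integral of $h$ over all variables except the $j$th, which is held at $x$.

**Assumption 3** The matrices $G_1,\ldots,G_s$ are upper triangular with unit diagonal. For some $j$, the function $h_j$ is absolutely continuous on $[0,1]$ and $g_j\equiv h_j(1)-h_j(0)\ne0$.

For Sobol' points and under Assumption 2.A, this says only that $g=\mathbb E[\nabla h(U)]\ne0$.

**Lemma 1** Under Assumptions 1 and 2.C, for $m\ge2$ we have $S_m=\sum_{k\ne0}c_m(k)w_k(U)$ in $L^2$, where
$$|c_m(k)|=|\hat h(k)|\,\mathrm{dist}(m,2^{\nu(k)}\mathbb Z)\le 2^tV(h)\,2^{-e(k)}. \tag{3}$$
The frequencies with $\ell_1(k)+\cdots+\ell_s(k)>4\log_2m$ contribute at most $CV(h)^2/m$ to the variance of $S_m$, and $m^2\sigma_m^2\le CV(h)^2(\ln m)^s$.

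## 3 GENERAL CONDITIONS FOR A CENTRAL LIMIT THEOREM

Our main result asks only that the variance not be too small.

**Theorem 1** Suppose that Assumptions 1 and 2.C hold (for example, $V_{\rm HK}(h)<\infty$), and that
$$\frac{m_n^2\sigma_{m_n}^2}{\ln\ln m_n}\to\infty. \tag{4}$$
Then, for every choice of $r_n\ge1$,
$$\frac{\widehat\mu_{m_n,r_n}-\mu}{\sigma_{m_n}/\sqrt{r_n}}\Rightarrow\mathcal N(0,1)\qquad\text{as }n\to\infty. \tag{5}$$

Smoothness removes the iterated logarithm.

**Theorem 2** Suppose that Assumptions 1 and 2.A hold.

(a) If $m_n\sigma_{m_n}\to\infty$, then (5) holds for every choice of $r_n\ge1$.

(b) If Assumption 3 also holds and $r_n$ is bounded, then (5) holds if and only if $m_n\sigma_{m_n}\to\infty$.

Both theorems rest on a criterion for Walsh polynomials. For $f=\sum_{k\ne0}\hat f(k)w_k$ with finitely many real coefficients, let
$$\varepsilon(f)=\max_{k\ne0}2^{e(k)}|\hat f(k)|,\qquad \theta(f)=\max_{\lambda\ne0}\sum_k|\hat f(k)\hat f(k+\lambda)|. \tag{6}$$

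**Proposition 2** Suppose that (1) holds. Along any sequence of such polynomials with $\|f\|_2=1$, $\varepsilon(f)\to0$, and $\theta(f)\to0$, we have $f(U)\Rightarrow\mathcal N(0,1)$.

The condition on $\theta$ resembles the two-term Diophantine conditions for lacunary series (Aistleitner and Berkes 2010). Here, however, the frequencies are not lacunary. Much of the variance may also sit on a single value of $\ell_j$ for every $j$ at once, which prevents a direct use of the martingale CLT.

We instead replace the coefficients by their absolute values and split the polynomial into $s$ martingales and a negligible remainder. This shows that it is asymptotically sub-Gaussian. With nonnegative coefficients, a substantial family of linear relations among three or more frequencies would force the high moments to grow faster than Gaussian ones. Such relations are therefore negligible, whatever the original signs.

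## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVAL

Fix $\gamma\in(0,1)$. Let $z_{\gamma,r}$ be the $(1+\gamma)/2$ quantile of Student's distribution with $r-1$ degrees of freedom, and put
$$I_{m,r,\gamma}=\left[\widehat\mu_{m,r}\pm z_{\gamma,r}\,\widehat\sigma_{m,r}/\sqrt r\right]. \tag{7}$$
Let $I^+_{m,r,\gamma}$ be this interval extended by $(\ln\ln m)/m$ at each end.

**Theorem 3** Suppose that $r_n\ge2$.

(a) Under the hypotheses of Theorem 1 or of Theorem 2(a),
$$\lim_{n\to\infty}P(\mu\in I_{m_n,r_n,\gamma})=\gamma. \tag{8}$$

(b) Under Assumptions 1 and 2.C alone, $\liminf_{n\to\infty}P(\mu\in I^+_{m_n,r_n,\gamma})\ge\gamma$.

Part (b) needs no variance condition and no restriction on the sample sizes. Thus two shifts give an asymptotically conservative CI for every integrand of bounded Hardy-Krause variation, with expected width $O(\sigma_m+m^{-1}\ln\ln m)$.

## 5 ANALYSIS OF THE VARIANCE CONDITION

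### 5.1 Corollaries of Theorems 1–3

Let $\rho(m)$ be the number of runs of equal digits in the binary expansion of $m$.

**Corollary 1** Suppose that Assumptions 1, 2.C, and 3 hold. There is a constant $l_0$, depending on $h$, such that
$$m^2\sigma_m^2\ge g_j^2\,(\rho(m)-l_0)/256\qquad\text{for all }m. \tag{9}$$
Hence CLT (5) holds, and so does AVCI (8) when $r_n\ge2$, provided that $\rho(m_n)/\ln\ln m_n\to\infty$. Under Assumption 2.A, it suffices that $\rho(m_n)\to\infty$.

At most $(q+1)^R$ integers below $2^q$ have $R$ or fewer runs. The set $\{m:\rho(m)\le(\ln\ln m)^2\}$ therefore has only $M^{o(1)}$ elements below $M$. Corollary 1 applies along its complement, which does not depend on $h$. Under the assumptions of the corollary, the allocation $m_n=\lfloor n/r\rfloor$ with fixed $r$ is thus justified for almost all budgets.

Normality can cost some accuracy. For Sobol' points and $h(u)=g\cdot u$ with $g\neq0$, (3) gives
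$$m^2\sigma_m^2=\frac{|g|^2}{4}\sum_{l\ge1}\mathrm{dist}(2^{-l}m,\mathbb Z)^2,$$
which is of order $\rho(m)$. Powers of two then give an RMSE of order $1/m$ and, by Theorem 2(b), no CLT for bounded $r$. Letting $\rho(m)$ diverge slowly restores the CLT and inflates the RMSE by an arbitrarily slowly growing factor.

For some discontinuous integrands, no sample size needs to be excluded.

**Corollary 2** Suppose that Assumption 1 holds with $s\ge2$. For almost every $y\in[0,1]^s$, the indicator $h$ of the box $[0,y)$ satisfies $\liminf_{m\to\infty}m^2\sigma_m^2/\ln m>0$. Hence CLT (5) holds, and so does AVCI (8) when $r_n\ge2$.

In contrast to Levin (2020), the box here is fixed and $m$ is arbitrary.

### 5.2 Sharpness of Condition (4)

**Theorem 4** Let $(\xi_i)$ be the two-dimensional Sobol' sequence. There are a number $y\in(0,1)$ and a sequence of sample sizes $m\to\infty$ along which the indicator $h$ of $[0,y)^2$ satisfies
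$$m^2\sigma_m^2\sim\frac{\ln\ln m}{8\ln2}\qquad\text{and}\qquad\liminf P(|S_m|<1/2)\ge\frac12 .$$
Along this sequence, CLT (5) fails for every fixed $r$. For fixed $r\ge2$, $\limsup P(\mu\in I_{m,r,\gamma})\le1-2^{-r}$ for every $\gamma$.

The example exploits the identity $z^d+(z+1)^d=1$ over $\mathbb F_2$, valid when $d$ is a power of two. Ledrappier (1978) used the same identity to construct a mixing system that is not mixing of higher order. The iterated logarithm appears because the number of powers of two below $\log_2m$ is of order $\ln\ln m$.

## 6 CONCLUDING REMARKS

For digitally shifted base-2 sequences and integrands of bounded Hardy-Krause variation, a sharp condition on the variance can replace the requirement $r\to\infty$.

Our results are asymptotic in fixed dimension and give no rate of convergence. By Lemma 1, $m^2\sigma_m^2$ grows at most like $(\ln m)^s$, so the approach to normality may be slow. We have not treated other bases, shifts modulo 1, or integrands outside Assumption 2.C, which excludes most indicators of sets with curved boundaries.

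## A PROOFS OF THE PRELIMINARY RESULTS

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. From the definitions,
$$\ell(k+k')\le\ell(k)\vee\ell(k') \tag{10}$$
whenever the three frequencies are nonzero. So $\Lambda_x=\{0\}\cup\{k\ne0:\ell(k)\le x\}$ is a group, and $\Lambda_x\cap\Lambda_y=\Lambda_{x\wedge y}$. Lowering $x_0$ by one imposes at most one more linear condition on $k$. Together with (1), this gives
$$\Lambda_x=\{0\}\ \text{ if }[x]<0,\qquad|\Lambda_x|\le2^{[x]+1}\ \text{ if }[x]\ge0. \tag{11}$$

**Proof of Proposition 1.** The first implication is standard. For the second, fix $k\ne0$ and let $J=\{j:k_j\ne\emptyset\}$ and $\ell_j=\ell_j(k)$. Let $\Delta$ be the product over $j\in J$ of the forward differences of step $2^{-\ell_j}$ in variable $j$. Let $E=\{u:u_{j,\ell_j}=0\text{ for all }j\in J\}$. Flipping digit $\ell_j$ of $u_j$ changes the sign of $w_k$, so
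$$\hat h(k)=(-1)^{|J|}\int_Ew_k(u)\,\Delta h(u)\,du. \tag{12}$$

The set $E$ is a union of translates of the box $\{u:u_j<2^{-\ell_j},\ j\in J\}$, whose volume is $2^{-\ell_1-\cdots-\ell_s}$. Over the translates of a fixed point $u$, the differences $\Delta h$ involve nonoverlapping boxes. Their absolute values therefore sum to at most the Vitali variation of $h$ in the variables $J$, with the other variables held fixed. That variation is at most $V_{\rm HK}(h)$, as one sees by expanding around the value 1 in each fixed variable. ∎

Under Assumption 2.A, $\Delta h(u)$ is the integral of $\partial_Jh$ over a box of volume $2^{-\ell_1-\cdots-\ell_s}$. Pairing the points of $E$ that differ only in digit $l$ of $u_j$ then gives
$$|\hat h(k)|\le C_h\,2^{-\ell_1-\cdots-\ell_s}\,2^{-\kappa l}\qquad\text{whenever }l\in k_j,\ l<\ell_j. \tag{13}$$

**Proof of Lemma 1.** We have $c_m(k)=\hat h(k)\sum_{i<m}w_k(\xi_i)$. Split the indices into consecutive blocks of length $2^{\nu(k)}$. On each block, $w_k(\xi_i)$ has one sign on the first half and the opposite sign on the second. This gives (3).

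Fix $(\ell_1,\ldots,\ell_s)$ with sum $q$. By (11), at most $2^{q+t-\nu+1}$ of the corresponding frequencies have $\nu(k)=\nu$. Their total contribution to the variance is thus at most
$$V(h)^2\,4^{-q}\sum_{\nu\le q+t}2^{q+t-\nu+1}\min(m,2^\nu)^2\le CV(h)^2\min(1,m2^{-q}).$$
At most $(q+1)^{s-1}$ vectors have sum $q$, and summing over $q$ proves both remaining claims. ∎

## B PROOF OF PROPOSITION 2

### B.1 Moments

Square functions and Khinchin's inequality have been applied to shifted nets by Skriganov (2012). We need a bound in terms of the actual variance.

**Lemma 2** For every mean-zero Walsh polynomial $f$ and every $p\ge2$, $\|f\|_p\le C_p(\|f\|_2+\varepsilon(f))$.

**Proof.** Let $f_x$ be the part of $f$ at level $x$, and let $\beta(f)=\max_x2^{[x]/2}\|f_x\|_2$. By (11), $\beta(f)\le\sqrt2\,\varepsilon(f)$. We prove the bound with $\beta$ in place of $\varepsilon$.

For $0\le j\le s$ and an integer $l$, the frequencies with $\ell_j\le l$ form a group together with 0. The projection onto them is therefore a conditional expectation. Multiplying each $\hat f(k)$ by a sign that depends only on $\ell_j(k)$ is thus a martingale transform, whose $L^p$ norm is at most $C_p$ (Burkholder 1966). Each such transform is its own inverse.

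Compose these $s+1$ transforms and average over independent random signs. Khinchin's inequality for products of independent signs (Stein 1970, Appendix D) then yields
$$\|f\|_{2p}^2\le C_p\Big\|\sum_xf_x^2\Big\|_p .$$

Write $\sum_xf_x^2=\|f\|_2^2+Q$, where $Q$ has mean zero. The coefficients of $f_x^2$ are supported in $\Lambda_x$ and bounded by $\|f_x\|_2^2$. By (11), with $d$ ranging over the nonnegative vectors in $\mathbb Z^{s+1}$,
$$\|Q_y\|_2\le2^{([y]+1)/2}\sum_d\|f_{y+d}\|_2^2\le\sqrt2\,\beta(f)\sum_d2^{-[d]/2}\|f_{y+d}\|_2 .$$
It follows that $\|Q\|_2\le C\beta(f)\|f\|_2$ and $\beta(Q)\le C\beta(f)^2$. So the claim for $p$, applied to $Q$, gives the claim for $2p$. The case $p=2$ is trivial, and monotonicity of the norms covers the exponents between powers of two. ∎

### B.2 Pairs of Frequencies

A *pair* is an ordered pair $(k,k')$ of distinct nonzero frequencies. Its *scale* is $D=[\ell(k)\vee\ell(k')]$. Let $\lambda=k+k'$. By (10), any two of $\ell(k),\ell(k'),\ell(\lambda)$ have the same coordinatewise maximum. Hence any two of $k,k',\lambda$ form a pair of scale $D$, and all three excesses are at most $D$. Moreover,
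$$\|\ell(k)-\ell(k')\|=2D-e(k)-e(k'), \tag{14}$$
and likewise for the other two pairs. We call $(k,k')$ *far* if $\max(e(k),e(k'))<D/4$, and *near* otherwise.

The next lemma is a gap principle, of a kind familiar in Diophantine approximation.

**Lemma 3** For each $\lambda\ne0$ and $D_0>0$, at most $C$ far pairs have sum $\lambda$ and scale in $[D_0,2D_0]$.

**Proof.** By (14), both levels of such a pair lie within distance $4D_0$ of $\ell(\lambda)$. Partition that ball into at most $C$ cells of diameter at most $D_0/4$. It suffices to show that the cells of $\ell(k)$ and $\ell(k')$ determine the pair.

Suppose that $(k,k')$ and $(\tilde k,\tilde k')$ have the same cells. Then $k+\tilde k=k'+\tilde k'$ lies in $\Lambda_z$, where
$$z=(\ell(k)\vee\ell(\tilde k))\wedge(\ell(k')\vee\ell(\tilde k')).$$
With $D$ the scale of $(k,k')$,
$$[z]\le[\ell(k)\wedge\ell(k')]+D_0/2=e(k)+e(k')-D+D_0/2<0 .$$
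So $k=\tilde k$ by (11). ∎

For the rest of this appendix, let $\|f\|_2=1$, $a(k)=|\hat f(k)|$, $\varepsilon=\varepsilon(f)$, and $\theta=\theta(f)$. The *mass* of a set of frequencies is the sum of $a(k)^2$ over it.

**Lemma 4** For each $\lambda\ne0$, near pairs contribute at most $C\varepsilon^2$ to $\sum_ka(k)a(k+\lambda)$. If $\|\ell(k)\|\le L$ whenever $a(k)>0$, where $L\ge2$, then $\theta\le C\varepsilon^2\ln L$.

**Proof.** By symmetry, consider near pairs with $q=e(k)\ge e(k')$. Then $D\le4q$, so $\ell(k')$ is one of at most $C(q+1)^{s+1}$ levels within distance $8q$ of $\ell(\lambda)$. On each level, $\sum a(k')\le2\varepsilon$ by (11), and we also have $a(k)\le\varepsilon2^{-q}$. Summing over $q$ proves the first claim.

Far pairs that contribute have $1\le D\le2L$. By Lemma 3 there are at most $C\ln L$ of them, and each contributes at most $\varepsilon^2$. ∎

**Lemma 5** Let $\mathcal P$ be a set of pairs with $\sum_{\mathcal P}a(k)^2a(k')^2\le\eta$, and let $T=\sum_{\mathcal P}a(k)a(k')w_{k+k'}$. Then
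$$\|T\|_2^2\le C(\varepsilon^2+\eta+\theta^{1/3}).$$

**Proof.** We bound the near and far parts of $T$ separately.

*Near pairs.* By duality and symmetry, it suffices to show that $\sum a(k)a(k')b(k+k')\le C\varepsilon$ whenever $b\ge0$ and $\sum b^2=1$. Here the sum runs over all near pairs with $e(k)\ge e(k')$.

Fix the levels $x,y,z$ of $k$, $k'$, and $\lambda=k+k'$, and put $q=[x]$. For fixed $k'$, the possible $\lambda$ lie in a coset of $\Lambda_{x\wedge z}$. For fixed $\lambda$, the possible $k'$ lie in a coset of $\Lambda_{x\wedge y}$. We have $[x\wedge y]=q-(D-[y])$ and $0\le D-[y]\le D\le4q$. So (11) gives
$$|\Lambda_{x\wedge y}|\le2^{1+q-\min(q,\,D-[y])}\le2^{1+q-(D-[y])/4},$$
and the same holds with $z$ in place of $y$.

Let $A_y$ and $B_z$ be the Euclidean norms of $a$ on level $y$ and of $b$ on level $z$. By the Cauchy-Schwarz inequality and (14), the levels $x,y,z$ contribute at most
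$$\varepsilon2^{-q}\big(|\Lambda_{x\wedge y}||\Lambda_{x\wedge z}|\big)^{1/2}A_yB_z\le2\varepsilon\,2^{-\|y-z\|/8}A_yB_z .$$

Also $x\le y\vee z$, and $\|y\vee z-x\|=D-q\le D-[y]\le\|y-z\|$. So each $(y,z)$ allows at most $(1+\|y-z\|)^{s+1}$ values of $x$. The function $(1+\|d\|)^{s+1}2^{-\|d\|/8}$ is summable over $d\in\mathbb Z^{s+1}$, and Young's convolution inequality gives the bound $C\varepsilon$.

*Far pairs.* The squared norm of the far part is the sum of $a(k_1)a(k_2)a(k_3)a(k_4)$ over far pairs $(k_1,k_2),(k_3,k_4)\in\mathcal P$ that have the same sum. In this part of the proof, subscripts label frequencies rather than coordinates.

First take the terms whose two scales differ by a factor of at most 16. By Lemma 3, each pair occurs in at most $C$ of them. The inequality $2uv\le u^2+v^2$ bounds their total by $C\eta$.

The remaining terms total at most $2Z$, where
$$Z=\sum_{(k_1,k_2)\text{ far}}a(k_1)a(k_2)R(k_1,k_2).$$
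Here, for a pair with sum $\lambda$ and scale $D$, $R(k_1,k_2)$ is the sum of $a(k_3)a(k_4)$ over all pairs with sum $\lambda$ and scale at most $D/16$.

Call a far pair *linked* if $a(k_1)a(k_2)R(k_1,k_2)>0$. This relation is symmetric. For a linked pair, $e(\lambda)\le D/16$, so $(k_2,\lambda)$ is a far pair with sum $k_1$ and scale $D$. By Lemma 3, each $k_1$ has at most $C$ linked partners with scale in any interval $[D_0,2D_0]$.

Let $\alpha(k,D)$ be the mass of the annulus $\{k':D/2\le\|\ell(k')-\ell(k)\|\le3D\}$. For a linked pair, (14) shows that the distances among $\ell(k_1),\ell(k_2),\ell(\lambda)$ lie in $[3D/2,2D]$. The levels of all $k_3,k_4$ counted in $R$ lie within $D/8$ of $\ell(\lambda)$. These frequencies therefore belong to the annuli of both $k_1$ and $k_2$, so
$$R(k_1,k_2)\le\min\{\theta,\ \alpha(k_1,D),\ \alpha(k_2,D)\}. \tag{15}$$

A frequency at distance $d$ from $\ell(k_1)$ lies in the annulus of $k_1$ only when $d/3\le D\le2d$. Hence, for fixed $k_1$ and any $D^*$,
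$$\sum_{k_2\text{ linked to }k_1,\ D\le D^*}\alpha(k_1,D)\le C\cdot\mathrm{mass}\{k':\|\ell(k')-\ell(k_1)\|\le3D^*\}\le C. \tag{16}$$

Fix $\delta>0$. By (16), each $k_1$ has at most $C/\delta$ partners with $\alpha(k_1,D)\ge\delta$. By (15), (16), and the Cauchy-Schwarz inequality, these pairs contribute to $Z$ at most
$$\Big(\sum a(k_1)^2\,\theta\Big)^{1/2}\Big(\sum a(k_2)^2\alpha(k_2,D)\Big)^{1/2}\le C(\theta/\delta)^{1/2}.$$
The same bound holds for the pairs with $\alpha(k_2,D)\ge\delta$.

In each remaining pair, both annuli have mass below $\delta$. Together they cover the ball of radius $3D$ about $\ell(k_1)$, which thus has mass below $2\delta$. For fixed $k_1$, apply (16) with $D^*$ the largest scale of a remaining pair. This gives $\sum_{k_2}R(k_1,k_2)\le C\delta$ over the remaining partners. By symmetry and $2uv\le u^2+v^2$, the remaining pairs contribute at most $C\delta$.

Taking $\delta=\theta^{1/3}$ gives $Z\le C\theta^{1/3}$. (If $\theta=0$, then $Z=0$.) ∎

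### B.3 Completion of the Proof

Suppose now that $\varepsilon\to0$ and $\theta\to0$, and let $F=\sum_ka(k)w_k(U)$.

*Step 1: $F$ is asymptotically sub-Gaussian.* Put $\eta=\varepsilon^{1/s}$. For $1\le j\le s$, call the slice $\{k:\ell_j(k)=l\}$ *light* if its mass is at most $\eta$. Assign $k$ to class $j$ if $j$ is the first direction in which its slice is light. Assign it to class 0 if there is no such direction.

Class 0 involves at most $\eta^{-s}$ values of $(\ell_1,\ldots,\ell_s)$. By (11), each value carries mass at most $\sum_{q\ge0}2^{q+1}\varepsilon^24^{-q}=4\varepsilon^2$. So class 0 has mass at most $4\varepsilon$.

Fix $j\ge1$, and let $Y_l$ be the part of $F$ in class $j$ with $\ell_j=l$. Then $\|Y_0\|_2^2\le\eta$. Also $\sum_lY_l^2\le1+T$, where $T$ is formed from the pairs in class $j$ that share a slice in direction $j$. These pairs satisfy the hypothesis of Lemma 5, so $\|T\|_2\to0$.

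For $l\ge1$, $Y_l$ is the sign $(-1)^{U_{j,l}}$ times a function of the earlier digits of coordinate $j$ and of the other coordinates. Since $\cosh u\le\exp(u^2/2)$, for every real $\tau$ we have
$$\mathbb E\exp\Big(\tau\sum_{l\ge1}Y_l-\frac{\tau^2}2\sum_{l\ge1}Y_l^2\Big)\le1 .$$
Hence $P(|\sum_{l\ge1}Y_l|>x)\le2\exp(-x^2/4)+P(T>1)$.

Adding the classes gives $\limsup P(|F|>(s+1)x)\le2s\exp(-x^2/4)$ for every $x>0$. All moments of $F$ are bounded by Lemma 2, so we may integrate this tail bound. Thus there is a constant $K$, independent of $p$, with
$$\limsup\|F\|_p\le K\sqrt p\qquad\text{for every }p\ge2. \tag{17}$$

*Step 2: linear relations are negligible.* For a finite set $A$ of frequencies, put $a(A)=\prod_{k\in A}a(k)$. Let $\theta_q$ be the maximum over all $\lambda$ of $\sum a(A)$, where $A$ ranges over the $q$-element sets with sum $\lambda$. We show by induction that $\theta_q\to0$ for each $q\ge1$. We have $\theta_1\le\varepsilon$ and $\theta_2\le\theta$.

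Let $q\ge3$, and suppose that $\theta_q\ge\delta>0$ along a subsequence, with the maximum attained at $\lambda$. Fix an even integer $N$. Draw $A_1,\ldots,A_N$ independently from the $q$-element sets with sum $\lambda$, with probabilities $a(A)/\theta_q$. For any $\lambda'$, the probability that $A_i$ has a nonempty proper subset with sum $\lambda'$ is at most
$$\delta^{-1}\sum_{0<q'<q}\theta_{q'}\theta_{q-q'},$$
which tends to 0 by the induction hypothesis.

Condition on the other sets. Apply this bound with $\lambda'=\zeta$ and $\lambda'=\lambda+\zeta$, where $\zeta$ ranges over the at most $2^{qN}$ subset sums of their union. It follows that, with probability tending to 1:

- the sets $A_i$ are pairwise disjoint;
- they are the only $q$-element subsets of their union with sum $\lambda$, since any other would meet some $A_i$ in a nonempty proper subset.

For such an outcome, the union has $qN$ elements and sum $N\lambda=0$. Each union comes from at most $N!$ such outcomes. All terms in the expansion of $\mathbb E[F^{qN}]$ are nonnegative, so
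$$\mathbb E[F^{qN}]\ge(1-o(1))\,\frac{(qN)!}{N!}\,\delta^N .$$
Compare this with (17), using $(qN)!\ge(qN/3)^{qN}$ and $N!\le N^N$. We get
$$\delta\le(3K)^q\,N\,(qN)^{-q/2}.$$
Since $q\ge3$, this fails for large $N$, which completes the induction.

*Step 3: moments.* Expand $\mathbb E[f(U)^p]$ as a sum over the $p$-tuples of frequencies with sum 0. Group the tuples by the partition of $\{1,\ldots,p\}$ that records which entries are equal.

If a partition has $q\ge1$ blocks of odd size, the values on those blocks are distinct and sum to 0. Its contribution is then at most $q!\,\theta_q$ in absolute value. A partition with only even blocks contributes at most $\varepsilon^2$ if some block has size at least 4, and it contributes $1-O(\varepsilon^2)$ if it is a pairing. So all moments converge to those of $\mathcal N(0,1)$, which proves Proposition 2. ∎

## C PROOFS OF THEOREMS 1–3 AND THE COROLLARIES

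We write $m=m_n$. Applying Lemma 2 to the partial sums in Lemma 1 and using Fatou's lemma gives
$$\|S_m\|_p\le C_p\,(m\sigma_m+V(h)). \tag{18}$$

**Proof of Theorem 1.** Keep the terms of $S_m$ with $\ell_1+\cdots+\ell_s\le4\log_2m$, and normalize their sum to obtain $f$ with $\|f\|_2=1$. By Lemma 1, $\|f-S_m/(m\sigma_m)\|_2\to0$ and, for large $n$, $\varepsilon(f)\le CV(h)/(m\sigma_m)$.

By (1), the retained frequencies have $\|\ell(k)\|\le C\ln m$. Lemma 4 and (4) then give
$$\theta(f)\le\frac{CV(h)^2\ln\ln m}{m^2\sigma_m^2}\to0 .$$
Proposition 2 yields $S_m/(m\sigma_m)\Rightarrow\mathcal N(0,1)$.

For general $r_n$, it suffices to consider subsequences along which $r_n$ is constant or tends to infinity. In the first case, (5) follows from independence. In the second, (18) bounds the fourth moment of $S_m/(m\sigma_m)$, so Lyapounov's CLT applies. ∎

**Proof of Theorem 2.** (a) We repeat the preceding proof with a better bound on $\theta(f)$. By the first claim of Lemma 4, it suffices to show that
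$$\sum|c_m(k)c_m(k')|\le C_h,$$
where the sum runs over the far pairs with a given sum $\lambda$.

For such a pair, let $M=\ell(k)\vee\ell(k')$. The nonnegative vectors $M-\ell(k)$ and $M-\ell(k')$ have disjoint supports, and the entries of each sum to a value in $(3D/4,D]$. One of them vanishes in coordinate 0, and by symmetry we take it to be $M-\ell(k')$. So there is a $j\ge1$ such that, with $l=\ell_j(k')$,
$$\ell_j(k)=\ell_j(\lambda),\qquad\frac{3D}{4s}<\ell_j(\lambda)-l\le D .$$
Given $(j,l)$, this determines $D$ up to a bounded factor. By Lemma 3, at most $C$ pairs correspond to $(j,l)$.

Suppose that $l\ge1$ and that $l$ is not the second largest element of $\lambda_j$. If $l\notin\lambda_j$, then $l\in k_j$. If $l\in\lambda_j$, the second largest element of $\lambda_j$ exceeds $l$ and so belongs to $k_j$. In both cases $k_j$ has a nonmaximal element that is at least $l$. Then (3) and (13) give $|c_m(k)c_m(k')|\le C_h2^{-\kappa l}$.

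For each $j$, at most two other values of $l$ remain, and for them (3) bounds the product by $C_h$. Summing over $j$ and $l$ proves (a).

(b) Suppose that $m\sigma_m$ does not diverge. Let $q=\lceil\log_2m\rceil$. Pass to a subsequence along which $r_n=r$, $m^2\sigma_m^2\to v<\infty$, and $m2^{-q}\to\tau\in[1/2,1]$.

Write $U=U'+2^{-q}Y$, where $U'$ keeps the first $q$ digits of each coordinate. Then $Y$ is uniform and independent of $U'$. The matrices are upper triangular, so for $i<m$ the point $\xi_i$ has no nonzero digits beyond position $q$. Hence $\xi_i\oplus U=(\xi_i\oplus U')+2^{-q}Y$.

The average of $\nabla h(\xi_i\oplus U')$ over $i<m$ tends to $g$ uniformly in $U'$. Indeed, each nonconstant Walsh function has bounded partial sums along the sequence, and Walsh polynomials approximate $\nabla h$ uniformly. Taylor's formula now gives
$$S_m=S_m'+\tau\,g\cdot Y+o(1),$$
where $S'_m$ depends only on $U'$.

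The characteristic function of $S_m$ therefore tends to 0 at $x=2\pi/(\tau g_j)$. But (5) would make its $r$th power tend to $\exp(-rvx^2/2)>0$. ∎

**Proof of Theorem 3.** (a) Again consider subsequences. If $r_n=r$ is constant, the standardized replicates converge jointly to $r$ independent standard normals. By the continuous mapping theorem, the studentized mean converges to Student's distribution. If $r_n\to\infty$, then (18) gives $\widehat\sigma_{m,r_n}/\sigma_m\Rightarrow1$, and (8) follows from (5), as in Theorem 2 of Nakayama and Tuffin (2021).

(b) It suffices to consider subsequences along which the ratio in (4) diverges or stays bounded. Part (a) covers the first case. In the second, Chebyshev's inequality gives
$$P\Big(|\widehat\mu_{m,r_n}-\mu|>\frac{\ln\ln m}m\Big)\le\frac{m^2\sigma_m^2}{(\ln\ln m)^2}\to0 .$$
∎

**Proof of Corollary 1.** Let $k$ have $k_j=\{l\}$ and all other components empty. Then $\nu(k)=l$. Integration by parts gives, as $l\to\infty$,
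$$\hat h(k)=-\int_0^1h_j'(x)\,\mathrm{dist}(x,2^{1-l}\mathbb Z)\,dx=-2^{-l-1}(g_j+o(1)).$$
So $|\hat h(k)|\ge2^{-l-2}|g_j|$ for all $l$ beyond some $l_0$.

There are $\rho(m)$ values of $l\geq2$ for which the digits of $m$ of weights $2^{l-1}$ and $2^{l-2}$ differ. For each of them, $\mathrm{dist}(m,2^l\mathbb Z)\ge2^{l-2}$. By (3), those with $l>l_0$ have $|c_m(k)|\ge|g_j|/16$. This proves (9), and Theorems 1–3 give the rest. ∎

**Proof of Corollary 2.** The indicator of a box satisfies Assumption 2.B, and
$$|\hat h(k)|=\prod_{j:k_j=\emptyset}y_j\prod_{j:k_j\ne\emptyset}\mathrm{dist}(y_j,2^{1-\ell_j(k)}\mathbb Z).$$

Let $2^{q-1}<m\le2^q$, and take integers $x_1,x_2>t$ with $x_1+x_2=q+1$. The frequencies with $\ell_1\le x_1$, $\ell_2\le x_2$, and all other components empty form a space of dimension $q+1$. Requiring $\nu(k)>q$ imposes $q$ linear conditions, so there is a nonzero solution $k$. It has $\mathrm{dist}(m,2^{\nu(k)}\mathbb Z)=m$, and (1) gives $\ell_j(k)\ge x_j-t$ for $j=1,2$.

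Suppose that, for $j=1,2$, the digits of $y_j$ alternate over positions $x_j-t,\ldots,x_j+1$. Then
$$|c_m(k)|\ge m\,2^{-q-3}\prod_{j>2}y_j\ge\frac1{16}\prod_{j>2}y_j .$$

Now let $x_1$ range over the multiples of $t+2$. The resulting frequencies are distinct. For uniform $y$, the alternation events are independent and have probability $4^{-t-1}$. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely at least $q/C$ of them occur for all large $q$. This proves the variance bound, and Theorems 1 and 3 give the rest. ∎

## D PROOF OF THEOREM 4

Here $t=0$, $G_1$ is the identity, and $G_2$ has entry $\binom{i-1}{l-1}\bmod 2$ in row $l$ and column $i$. Encode a row $(v_i)$ as the series $\sum_iv_iz^{-i}$ over $\mathbb F_2$. Row $l$ of $G_1$ becomes $z^{-l}$, and row $l$ of $G_2$ becomes $(z+1)^{-l}$.

By partial fractions, frequencies correspond additively to the rational functions that vanish at infinity and have poles only at 0 and 1. The pole orders are $\ell_1$ and $\ell_2$, and the order of vanishing at infinity is $\nu$. Let $k(b_1,b_2)$ correspond to $z^{-b_1}(z+1)^{-b_2}$. It is the only nonzero frequency with $\ell_1\le b_1$, $\ell_2\le b_2$, and $\nu\ge b_1+b_2$. If $d<a$ is a power of two, then
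$$k(a-d,a)+k(a,a-d)=k(a,a). \tag{19}$$

*Construction.* For $N\ge1$, define
$$a_N=4^{2N+1},\qquad H_N=\{4^i:N<i\le2N\},\qquad B_N=\{a_N-d:d\in H_N\cup\{0\}\}.$$
Then $B_N\subset[3a_N/4,a_N]$. Set
$$y=\sum_{N\ge1}\sum_{b\in B_N}2^{-b},\qquad m=m(N)=\sum_{d\in H_N}2^{2a_N-d-1}.$$
Fix $N$ and write $a=a_N$.

Split $[0,y)$ into dyadic intervals, one for each position $b$ at which $y$ has digit 1. That interval consists of the numbers that agree with $y$ before position $b$ and have digit 0 there. Likewise, split $\{0,\ldots,m-1\}$ into blocks, one for each term $2^{b_0}$ of $m$. That block consists of the integers that agree with $m$ in the digits of weight above $2^{b_0}$ and have digit 0 at weight $2^{b_0}$.

Then $S_m=\sum Z(b_0,b_1,b_2)$, where $Z(b_0,b_1,b_2)$ is the centered number of shifted points from block $b_0$ that fall in the product of intervals $b_1$ and $b_2$.

*The individual terms.* Each block is a $(0,b_0,2)$-net. So $Z=0$ almost surely if $b_1+b_2\le b_0$. Otherwise the count is 0 or 1, and $\mathbb E[Z^2]\le2^{b_0-b_1-b_2}$.

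If $b_1+b_2=b_0+1$, expand the indicator of the box in Walsh functions. Summation over the block removes every frequency with $\nu\le b_0$, which leaves only $k=k(b_1,b_2)$. On the block, $w_k(\xi_i)=-w_k(\xi_m)$. On the box, $w_k$ equals $w_k(y,y)$, because one relevant digit is flipped in each of the two coordinates. Hence
$$Z=-\tfrac12\,w_{k(b_1,b_2)}(U'),\qquad U'=U\oplus\xi_m\oplus(y,y).$$

*Summing the terms.* There are three cases.

1. Boxes with $b_1$ or $b_2$ in some $B_{N'}$ with $N'>N$ have total area at most $2^{2-12a}$. Since $m<2^{2a}$, together they contribute at most $2^{1-4a}$ in $L^2$ norm.
2. Among the other boxes, those with $b_1$ or $b_2$ in some $B_{N'}$ with $N'<N$ have $b_1+b_2\le17a/16\le b_0$. They contribute 0.
3. The remaining terms have $b_0=2a-d-1$ and $b_j=a-d_j$, so $b_1+b_2-b_0=1+d-d_1-d_2$. The integer $d-d_1-d_2$ is a multiple of $4^{N+1}$. If it is negative, then $Z=0$. If it is positive, then $\mathbb E[Z^2]\le2^{-4^{N+1}}$, and there are at most $(N+1)^3$ such terms. It is zero exactly when $\{d_1,d_2\}=\{0,d\}$.

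Using (19), we obtain, with a remainder that tends to 0 in $L^2$,
$$S_m=-\frac12\big(1+w_{k(a,a)}(U')\big)\sum_{d\in H_N}w_{k(a,a-d)}(U')+o(1).$$
The main term consists of $2N$ distinct Walsh functions, each with coefficient $-1/2$. So $m^2\sigma_m^2\sim N/2$, while $\ln\ln m\sim4N\ln2$. The first factor vanishes with probability $1/2$, so $\liminf P(|S_m|<1/2)\ge1/2$.

*Consequences.* With probability at least $2^{-r}-o(1)$, all $r$ replicates have $|S_m|<1/2$. Since $m\sigma_m\to\infty$, this rules out (5). On the same event the $r$ integer counts coincide, so $I_{m,r,\gamma}$ is a single rational point.

It remains to see that $\mu=y^2$ is irrational. The expansion of $y$ is not eventually periodic, so $y$ is irrational. For every $N$, it lies within $2^{1-12a_N}$ of a fraction with denominator $2^{a_N}$. By Liouville's theorem it is not a quadratic irrational. Hence $y^2$ is irrational, and the interval misses $\mu$ on this event. ∎
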